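# A Short Proof of the Approximation Guarantee for Uniform Cost-Distance Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uniform cost-distance Steiner tree problem, one minimizes the length of a rooted Steiner tree plus a weighted sum of its root-terminal path lengths. Khazraei and Held showed that a β-approximation algorithm for minimum Steiner trees yields a $(1+\beta)$-approximation algorithm for this problem. We give a short proof of their theorem, including its running time. It is an induction that deletes one leaf of the initial Steiner tree, distinguishes two cases, and settles both with the inequality $(\mu-2a)^2\ge 0$. The induction is itself a deterministic linear-time procedure, and it needs no random choices, weight rounding or preprocessing of the tree. It directly gives the sharper cost bound of Foos, Held and Spitzley, and it extends to instances in which the ratio of edge delay to edge cost is bounded from above and below.

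## 1 Introduction

A tree that distributes a signal from a root should be short, and it should also reach its important terminals on short paths. The *cost-distance Steiner tree problem* of Meyerson, Munagala and Plotkin [12] combines these goals. An instance consists of a connected graph $G$, costs and delays $c,d:E(G)\to\mathbb R_{\ge0}$, a root $r$, terminals $T\subseteq V(G)\setminus\{r\}$, and weights $w:T\to\mathbb R_{\ge0}$. The task is to find a tree $A\subseteq G$ containing $T\cup\{r\}$ that minimizes

$$
c(E(A))+\sum_{t\in T}w(t)\,d(E(A_{[r,t]})), \tag{1}
$$

where $A_{[x,y]}$ denotes the $x$-$y$-path in $A$. The two summands are the *connection cost* and the *delay cost*. The instance is *uniform* if $c\equiv d$. It has *bounded ratio* if $\theta c\le d\le\Theta c$ for constants $0<\theta\le\Theta$.

The first constant factor for uniform instances was derived in [12] from the shallow-light trees of Khuller, Raghavachari and Young [8]. Khazraei and Held [7], building on a buy-at-bulk algorithm of Guha, Meyerson and Munagala [4], obtained the factor $1+\beta$. Here $\beta\ge1$ is the factor of an approximation algorithm for minimum Steiner trees. For $\beta=\ln 4+\epsilon$ [1], this is below 2.39. Foos, Held and Spitzley [2] lowered the factor to 2.05. Recently, Perner [13] gave a shorter derivation of their cost bound and added a matching step, reaching 2.041.

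### 1.1 Our Contribution

Let $C_{SMT}$ be the minimum cost of a Steiner tree for $T\cup\{r\}$, and let $D_{SP}:=\sum_{t\in T}w(t)\operatorname{dist}_{(G,d)}(r,t)$. Let $\Lambda$ be the time needed to compute a β-approximate Steiner tree, and put $n:=|V(G)|$ and $m:=|E(G)|$. Arithmetic operations are counted at unit cost.

The main theorem of Khazraei and Held [7, Theorem 2] states that, for a uniform instance and any $\mu>0$, a tree of objective value at most

$$
(1+\mu)\beta C_{SMT}+\Big(1+\frac1\mu\Big)D_{SP} \tag{2}
$$

can be found in time $\mathcal O(\Lambda+|T|^2+m+n\log n)$. We prove this with $1+\mu/2$ in place of $1+\mu$ and without the term $|T|^2$.

Both of these improvements were first obtained in [2], and we do not improve the best known approximation factor. Our contribution is the algorithm and its proof. We allow the fixed cost and the delay of a connection to the root to be two independent numbers at each vertex. In this generality, deleting a leaf produces a smaller problem of the same kind, and the bound follows by induction.

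Section 2 recalls the lower bound and the earlier proofs. Section 3 contains the algorithm and its complete analysis. Section 4 treats bounded-ratio instances.

## 2 The Lower Bound and Earlier Analyses

Every solution has connection cost at least $C_{SMT}$ and delay cost at least $D_{SP}$. Hence

$$
OPT\ge C_{SMT}+D_{SP}. \tag{3}
$$

The known proofs of (2) start with a short Steiner tree and join some of its vertices, called *ports*, to $r$ by shortest paths. They differ in how they find the ports.

- Khazraei and Held [7] make the tree binary and cut off clusters of weight in $(\mu,2\mu]$. They analyze a random port in each cluster, and they handle heavy terminals and the root component separately.
- Foos, Held and Spitzley [2] cut off a subtree once the expected cost of reconnecting it fits a budget. They then need further estimates for the weight and the cost of the root component.
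- Perner [13, Lemmas 1–4, Proposition 1, Remark 1] rounds the weights to multiples of $\mu$ along a depth-first order, using a random offset. He computes the expected imbalance at each edge, converts the imbalances into a transportation plan, and derandomizes by trying all relevant offsets. This is the simplest earlier proof we know.

We keep the common framework of ports, but we use none of these constructions and none of their lemmas.

## 3 Approximation by Leaf Elimination

Algorithm 1 is written for general $c$ and $d$, so that it also applies in Section 4. Each vertex $x$ holds an *offer* for connecting it to the root. The offer consists of a *fee* $f(x)$, paid once, and a *rate* $p(x)$, paid per unit of weight. We compare offers by

$$
\pi(x):=p(x)+\frac{f(x)}{\mu},
$$

which is the price per unit when $\mu$ units share the connection.

**Algorithm 1: Leaf Elimination**

```
Input:  An instance (G, c, d, r, T, w) and a parameter μ > 0.
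Output: A tree in G containing T ∪ {r}.

 1  A₀ := β-approximate minimum Steiner tree for T ∪ {r} in (G, c).
 2  Compute a shortest path tree of (G, d) rooted at r, with r-x-paths P_x.
 3  For x ∈ V(A₀): f(x) := c(E(P_x)); p(x) := d(E(P_x)); w(x) := 0 if x ∉ T.
 4  S := Ports(A₀); H := the union of A₀ and the paths P_s (s ∈ S).
 5  Return a shortest path tree of (H, d) rooted at r.

Procedure Ports(B)
 6  If V(B) = {r}, return {r}.
 7  Choose a leaf v ≠ r of B, with neighbor u; a := w(v); ℓ := d({u,v}).
 8  If f(v) ≤ 2aℓ, return Ports(B − v) ∪ {v}.
 9  w(u) := w(u) + a.
10  If (p(v) + ℓ) + (f(v) − 2aℓ)/μ ≥ p(u) + f(u)/μ, return Ports(B − v).
11  f(u) := f(v) − 2aℓ; p(u) := p(v) + ℓ.
12  Return Ports(B − v), with u replaced by v if u belongs to this set.
```

A leaf $v$ with a small fee becomes a port (Step 8). Any other leaf hands its weight and its offer to its neighbor $u$, which keeps the better of the two offers (Steps 9–12). On the way to $u$, the rate grows by $\ell$ and the fee drops by $2a\ell$. The reason for this rebate is that, if the offer is eventually used, the weight $a$ need not travel from $v$ to $u$ and back.

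To analyze the procedure, call a map $\sigma:V(B)\to V(B)$ an *assignment* if $\sigma(s)=s$ for all $s$ in its image $S$. The elements of $S$ are its *ports*, and its *value* is

$$
\operatorname{val}(\sigma):=\sum_{s\in S}f(s)+\sum_{x\in V(B)}w(x)\Big(p(\sigma(x))+d\big(E(B_{[\sigma(x),x]})\big)\Big).
$$

We call the factor multiplying $w(x)$ the *delay of $x$*.

**Lemma 1.** *Let $\mu>0$, and let $B$ be a tree containing $r$ with edge delays $d\ge0$. Let $w,f,p:V(B)\to\mathbb R_{\ge0}$ satisfy $f(r)=p(r)=0$. Then* Ports$(B)$ *returns the set of ports of an assignment $\sigma$ with*

$$
\operatorname{val}(\sigma)\le\Phi:=\frac\mu2\,d(E(B))+\sum_{x\in V(B)}w(x)\pi(x).
$$

*Proof.* We use induction on $|V(B)|$. If $V(B)=\{r\}$, both sides are zero. Otherwise let $v,u,a,\ell$ be as in Step 7. Primes mark the data of the recursive call on $B-v$.

These data satisfy the hypotheses. Indeed, Step 11 is reached only if $f(v)>2a\ell$, so it creates no negative number. It is never reached for $u=r$, because $\pi(r)=0$. By induction, the recursive call returns the ports of an assignment $\sigma'$ with $\operatorname{val}'(\sigma')\le\Phi'$.

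It suffices to construct an assignment $\sigma$, with the returned set as its ports, such that $\operatorname{val}(\sigma)-\operatorname{val}'(\sigma')\le\Phi-\Phi'$. Both cases use

$$
2a\Big(1-\frac a\mu\Big)=\frac\mu2-\frac{(\mu-2a)^2}{2\mu}\le\frac\mu2. \tag{4}
$$

*Case 1: $f(v)\le2a\ell$.* Extend $\sigma'$ by $\sigma(v):=v$. The value grows by $f(v)+ap(v)$, whereas $\Phi-\Phi'=\mu\ell/2+ap(v)+af(v)/\mu$. So we need

$$
f(v)\Big(1-\frac a\mu\Big)\le\frac{\mu\ell}2.
$$

If $a\ge\mu$, the left side is not positive. If $a<\mu$, the inequality follows from $f(v)\le2a\ell$ and (4).

*Case 2: $f(v)>2a\ell$.* We first construct $\sigma$ so that the value grows by exactly $a\ell$.

- Suppose that Step 11 was executed and $u$ is a port of $\sigma'$. Assign $v$, and all vertices that $\sigma'$ assigns to $u$, to the new port $v$, and keep the rest of $\sigma'$. Since $p'(u)=p(v)+\ell$, no vertex of $B-v$ changes its delay. The weight $a$ returns from $u$ to $v$, where its delay is smaller by $\ell$, and the fee rises by $2a\ell$. The net increase is $a\ell$.
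- Otherwise, every port of $\sigma'$ has the same offer in both instances. Extend $\sigma'$ by $\sigma(v):=\sigma'(u)$. The weight $a$ returns from $u$ to $v$, where its delay is larger by $\ell$, and nothing else changes.

Since $u$ keeps the better offer, we have both $\pi'(u)\le\pi(u)$ and $\pi'(u)\le\pi(v)+\ell(1-2a/\mu)$. Therefore

$$
\Phi-\Phi'=\frac{\mu\ell}2+w(u)\big(\pi(u)-\pi'(u)\big)+a\big(\pi(v)-\pi'(u)\big)\ \ge\ \frac{\mu\ell}2-a\ell\Big(1-\frac{2a}\mu\Big)\ \ge\ a\ell,
$$

where the last step is (4) multiplied by $\ell$. □

**Theorem 1.** *For a uniform instance and any $\mu>0$, Algorithm 1 computes a Steiner tree whose objective value (1) is at most*

$$
\Big(1+\frac\mu2\Big)\beta C_{SMT}+\Big(1+\frac1\mu\Big)D_{SP}.
$$

*It runs in time $\mathcal O(\Lambda+m+n\log n)$, and all steps after Step 1 are deterministic.*

*Proof.* Apply Lemma 1 to $B=A_0$ with the data set in Step 3, and let $\sigma$ be the resulting assignment. The returned tree lies in $H$, so its connection cost is at most $c(E(A_0))+\sum_{s\in S}f(s)$. The graph $H$ contains the walk that follows $P_{\sigma(t)}$ from $r$ to $\sigma(t)$ and then $A_0$ to $t$. Hence the $r$-$t$-path of the returned tree has at most the delay of $t$ under $\sigma$. The objective value is thus at most $c(E(A_0))+\operatorname{val}(\sigma)$, which by Lemma 1 is at most

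$$
c(E(A_0))+\frac\mu2\,d(E(A_0))+\sum_{t\in T}w(t)\Big(d(E(P_t))+\frac1\mu\,c(E(P_t))\Big). \tag{5}
$$

For $c\equiv d$, the claimed bound follows from $c(E(A_0))\le\beta C_{SMT}$.

Steps 2 and 5 take time $\mathcal O(m+n\log n)$ with Dijkstra's algorithm and Fibonacci heaps [3]. Step 3 is one pass down the shortest path tree. The procedure Ports takes constant time per vertex if we delete the leaves in reverse breadth-first order, update the data in place, and store $S$ as a bit vector. The assignment $\sigma$ need not be computed. Finally, $H$ is built in time $\mathcal O(n)$ by following each path $P_s$ toward $r$ until it meets a previously added path. □

Theorem 1 contains the theorem of Khazraei and Held stated in (2). It also gives their approximation factor and that of [2].

**Corollary 1.** *Given a β-approximation algorithm for minimum Steiner trees, uniform instances can be approximated in time $\mathcal O(\Lambda+m+n\log n)$ within the factor*

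$$
\rho:=\frac{\beta+1+\sqrt{\beta^2+1}}2<1+\beta .
$$

*Proof.* We have $\rho>1$ and $(\rho-1)(\rho-\beta)=\beta/2$. For $\mu:=1/(\rho-1)$, both $(1+\mu/2)\beta$ and $1+1/\mu$ therefore equal $\rho$. Now apply Theorem 1 and (3). □

**Corollary 2.** *Uniform instances can be approximated within 2.05 in polynomial time, and within 2.62 in time $\mathcal O(m+n\log n)$.*

*Proof.* For every fixed $\epsilon>0$, there is a polynomial-time Steiner tree algorithm with $\beta=\ln4+\epsilon$ [1, 14]. There is also one with $\beta=2$ and $\Lambda=\mathcal O(m+n\log n)$ [11]. Insert these in Corollary 1. □

Better Steiner tree algorithms can be inserted in the same way. For example, the factor $\beta=1.288$ from the recent preprint [10] gives $\rho<1.96$, as it does in [2].

Several ingredients of the proof have precedents. The quadratic estimate (4) appears in [7, 2, 13], where it bounds the expected load of an edge under a random choice. Bottom-up cutting in linear time appears in [2], and merging the weights of two terminals appears in [12]. Minimizing $\operatorname{val}$ is a form of facility location on a tree, a classical topic [9]. Opening a port once the rebates cover its fee resembles the opening rule of primal-dual facility location [5] and the break-even rule for renting or buying [6]. To our knowledge, the new step is to pass a single rebated offer up the tree and to compare offers by $\pi$. This step replaces the clustering of [7, 2] and the rounding, transportation and derandomization of [13].

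## 4 Bounded-Ratio Instances

The derivation of (5) did not use $c\equiv d$. It therefore also proves the extension in [7, Theorem 3], with the constant 2 in place of 4 under the square root.

**Theorem 2.** *Suppose that $\theta c\le d\le\Theta c$ for constants $0<\theta\le\Theta$. Then a Steiner tree whose objective value is at most*

$$
\rho:=\frac{\beta+1+\sqrt{(\beta-1)^2+2\beta\,\Theta/\theta}}2
$$

*times the optimum can be computed in time $\mathcal O(\Lambda+m+n\log n)$.*

*Proof.* We have $d(E(A_0))\le\Theta\,c(E(A_0))$ and $c(E(P_t))\le d(E(P_t))/\theta$. So (5) is at most

$$
\Big(1+\frac{\mu\Theta}2\Big)\beta C_{SMT}+\Big(1+\frac1{\mu\theta}\Big)D_{SP}.
$$

Moreover, $\rho>1$ and $(\rho-1)(\rho-\beta)=\beta\Theta/(2\theta)$. With $\mu:=1/(\theta(\rho-1))$, both coefficients equal $\rho$, and (3) gives the approximation factor. The running time is as in Theorem 1. □

## 5 Conclusion

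The theorem of Khazraei and Held, in the sharpened form of Foos, Held and Spitzley, follows from one induction over the leaves of a Steiner tree. For $\beta=1$, Corollary 1 gives the factor $1+1/\sqrt2$. This equals the worst-case ratio between the optimum of a uniform instance and the lower bound (3) [2, Theorem 1.2]. The constant $1/2$ in Lemma 1 therefore cannot be reduced. Perner [13] gets below this ratio by comparing with an optimum tree directly. We do not know whether his improvement also admits a proof by leaf elimination.
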